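# On the Square-Root Threshold Between the Scenario Approach and the Bounding Box in Chance Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The method of Margellos, Goulart and Lygeros replaces a chance constraint with $d$ uncertain parameters and violation level $\epsilon$ by a robust constraint over the bounding box of order $d/\epsilon$ samples. A corner of this box may combine the worst elements of $d$ different samples. We determine how far this number can be lowered. If only the boxes spanned by $k$ samples at a time are kept, the distribution-free feasibility guarantee survives, with asymptotically the same sample size, for $k\ge\sqrt{8d}$. For $k\le0.7\sqrt d$, every algorithm that matches the feasibility and cost of this design needs $\Omega(d^{3/2}/\epsilon)$ samples in the worst case, even on linear programs that are affine in the uncertainty. More generally, for $\epsilon\le1/5$ and confidence at least $3/4$, we characterize the optimal sample size for every $k$ up to a universal factor. Two thresholds are found with exact constants. A tractable polyhedral relaxation retains the worst-case expected coverage of the box, to leading order, above $k\sim2\sqrt d$ but not below. For independent continuous parameters and the original sample size, asymptotically all the mass of the box is gained at $k\sim\pi\sqrt{2d/(3\ln d)}$.**

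***Index Terms*—Chance constrained optimization, lower bounds, robust optimization, sample complexity, scenario approach.**

## I. Introduction

Robust optimization protects a decision against every point of a prescribed uncertainty set [2], [3]. The scenario approach protects it only against a finite sample [4], [5]. It thereby avoids paying for outcomes that cannot occur, but its a priori guarantee relies on convexity, and its sample size grows with the number of decision variables.

Margellos, Goulart and Lygeros [1] combine the two. They enclose the samples in a box and solve a robust problem over it. The sample size then depends on the dimension $d$ of the uncertainty, and the guarantee holds for every feasible decision of every problem that uses the box. They observe that the design becomes conservative as $d$ grows. One cause is that a corner of the box can join $d$ extreme values that were never observed together.

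Later work lowers the sample size by exploiting the structure of the constraints [6], [7], or by calibrating the size of a set of fixed shape [8], [9]. We ask instead how many samples must be combined at a time if the sample size is to depend only on $d$ and the probability levels. Replacing the bounding box by the union of the boxes spanned by $k$ samples gives the scenario approach for $k=1$ and the method of [1] for $k>d$. We obtain three results on the range in between.

1. For $\epsilon\le1/5$ and confidence $1-\beta\ge3/4$, the optimal worst-case sample size, over all algorithms that match the cost of this design, is of order $(M+\ln(1/\beta))/\epsilon$. Here $M=M(d,k)$ is a combinatorial constant. It is $(2+o(1))d$ for $k\ge\sqrt{8d}$, at least of order $d^{3/2}$ for $k\le0.7\sqrt d$, and doubly exponential in $d$ for fixed $k\ge2$.
2. The union has a polyhedral relaxation over which robust linear programs remain linear programs. As $d\to\infty$ and $N/d\to\infty$, where $N$ is the sample size, its worst-case expected uncovered mass jumps from $2d/N$ to at least $3d/N$ when $k$ falls through $2\sqrt d$.
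3. For independent continuous parameters and $d\le N\le e^{\sqrt d}$, the threshold is asymptotic to $\pi\sqrt{d/(3\ln(N/\sqrt d))}$.

Section II sets up the problem. Section III treats arbitrary distributions and Section IV independent parameters. Section V relates the results to earlier work and gives an example, and Section VI concludes.

## II. Problem Description

Let $d\ge2$, and let $\mathbb P$ be an unknown Borel probability measure on $\mathbb R^d$ with unknown support $\Delta$. We study

$$\min_{x\in X}J(x)\quad\text{subject to:}\quad\mathbb P\Big(\delta\;\Big|\;\max_{j=1,\dots,n_m}g_j(x,\delta)\le0\Big)\ge1-\epsilon.\tag{$\mathcal P$}$$

Its feasible points are called $\epsilon$-level feasible. For $B\subseteq\mathbb R^d$, the robust counterpart is

$$\min_{x\in X}J(x)\quad\text{subject to:}\quad g_j(x,\delta)\le0\ \text{ for all }j\text{ and all }\delta\in B.\tag{$\mathcal R(B)$}$$

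*Assumption 1:* The set $X\subset\mathbb R^{n_x}$ is compact, $J$ and $g_j(\cdot,\delta)$ are continuous, and $g_j(x,\cdot)$ is Borel measurable.

Convexity is not assumed. Let $S=\{\delta^{(1)},\dots,\delta^{(N)}\}$ consist of independent samples from $\mathbb P$, and let $\mathrm{box}(T)$ be the smallest closed axis-aligned box containing a finite set $T$. Method 1 of [1], with no prior information on the support, solves $\mathcal R(B^*)$ for $B^*=\mathrm{box}(S)$. By [1, eq. (8)], $\mathbb P(B^*)\ge1-\epsilon$ with probability at least $1-\beta$ if

$$N\ge\frac1\epsilon\,\frac e{e-1}\Big(2d-1+\ln\frac1\beta\Big).\tag{1}$$

For an integer $k\ge1$ and $Z\subseteq\mathbb R^d$, define

$$B_k(Z)=\bigcup_{T\subseteq Z,\ 1\le|T|\le k}\mathrm{box}(T).$$

Clearly $B_1(S)=S$. Also $B_k(S)=B^*$ for $k>d$: given a point of $B^*$, any one sample bounds it on one side in every coordinate, and $d$ more samples bound it on the other sides. Like $B^*$, these sets commute with continuous increasing changes of scale in each coordinate.

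*Definition 1:* Consider a possibly randomized method that receives $(X,J,g)$ and $N$ samples and returns $\hat x\in X$. It has *order $k$* if, with probability at least $1-\beta$, the decision $\hat x$ is $\epsilon$-level feasible and $J(\hat x)$ is at most the optimal value of $\mathcal R(B_k(\Delta))$. This must hold for every problem satisfying Assumption 1, with any $n_x$ and $n_m$, and every $\mathbb P$ for which $\mathcal R(B_k(\Delta))$ is feasible. The least $N$ for which such a method exists is denoted by $N_k$.

The benchmark uses $\Delta$ rather than $S$. This makes it easier to meet, and so strengthens the lower bounds. The method need not construct an uncertainty set.

*Definition 2:* Let $B$ be a rule that assigns a subset of $\mathbb R^d$ to each finite set. A finite set $Z$ is *free* for $B$ if $z\notin B(Z\setminus\{z\})$ for all $z\in Z$. We write $M(d,k)$ for the supremum of the sizes of the free sets for $B_k$.

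We call the $2d$ vectors $\pm e_1,\dots,\pm e_d$ *directions*. Probability and expectation over the samples and any auxiliary randomness are written $\Pr$ and $\mathbb E$.

## III. Arbitrary Distributions

### A. Feasibility Guarantee

The proof of (1) uses the fact that $2d$ samples determine $B^*$. No such bound holds for $B_k(S)$. For instance, let $S$ consist of $(0,0,1)$ and any number of points $(s,1-s,0)$ with $0<s<1$. Removing $(s,1-s,0)$ removes $(s,1-s,1)$ from $B_2(S)$, so every sample is needed. We therefore use monotonicity in place of support subsamples.

*Theorem 1:* Let $B$ be a measurable rule with $Z\subseteq B(Z)\subseteq B(Z')$ whenever $Z\subseteq Z'$, whose free sets have at most $M$ points. Let $V=1-\mathbb P(B(S))$. For every $\mathbb P$ and every integer $r\ge1$,

$$\mathbb E\,V^r\le\binom{M+r}{r}\Big/\binom{N+r}{r}.\tag{2}$$

Moreover, for $\epsilon,\beta\in(0,1)$ we have $\Pr(V>\epsilon)\le\beta$ if

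$$N\ge\frac1\epsilon\,\frac e{e-1}\Big(M+1+\ln\frac1\beta\Big).\tag{3}$$

*Proof:* Fix points $z_1,\dots,z_{N+r}$, with repetitions allowed. Let $\mathcal F$ be the family of $r$-element index sets $R$ such that $z_a\notin B(\{z_b:b\notin R\})$ for every $a\in R$. We count $\mathcal F$ by an argument of Frankl and Pach [10].

For $R\in\mathcal F$, the complement of $R$ meets every other member of $\mathcal F$, since all members have the same size. Let $A_R$ be an inclusion-minimal subset of the complement with this property. By minimality, each $a\in A_R$ has some $R'\in\mathcal F$ with $R'\cap A_R=\{a\}$. Monotonicity then gives
$$z_a\notin B(\{z_b:b\in A_R\setminus\{a\}\}).$$
The points indexed by $A_R$ are therefore distinct and form a free set, so $|A_R|\le M$.

Bollobás' inequality [11] states that there are at most $\binom{M+r}r$ pairs $(A_i,R_i)$ with $|A_i|\le M$, $|R_i|\le r$, and $A_i\cap R_j=\emptyset$ exactly when $i=j$. Hence $|\mathcal F|\le\binom{M+r}r$.

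If the $N+r$ points are independent samples, then $\mathbb EV^r$ is the probability that the last $r$ indices form a member of $\mathcal F$. Exchangeability gives (2). Since $\binom{N+r}r\ge N^r/r!$, for $0<s<1$ we obtain

$$\mathbb E\,e^{sNV}\le\sum_{r\ge0}\binom{M+r}r s^r=(1-s)^{-(M+1)}.$$

Markov's inequality with $s=1-1/e$ proves the last claim. □

Take $B=B_k$ and $M=M(d,k)$. Under (3), with probability at least $1-\beta$, every feasible point of $\mathcal R(B_k(S))$ is $\epsilon$-level feasible. As in [1], this holds simultaneously for all problems that use the same set. Since $S\subseteq\Delta$ almost surely, solving $\mathcal R(B_k(S))$ is a method of order $k$.

### B. A Lower Bound for All Methods

*Theorem 2:* For $0<\epsilon\le1/5$, $0<\beta\le1/4$ and every $k\ge1$,

$$\frac{M(d,k)+\ln(1/\beta)}{81\,\epsilon}\le N_k\le\Big\lceil\frac1\epsilon\,\frac e{e-1}\Big(M(d,k)+1+\ln\frac1\beta\Big)\Big\rceil.\tag{4}$$

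The lower bound holds already for linear programs. If $d\ge4$ and the constraints must also be affine in $\delta$, it holds with $M(\lfloor d/2\rfloor,k)$ in place of $M(d,k)$.

*Proof:* Only the lower bound remains. The $2d$ directions form a free set, so $M(d,k)\ge4$. Let $Z$ be any free set of size $m\ge4$. For each $z\in Z$, choose a function with

$$\psi_z(z)>0,\qquad\psi_z\le0\ \text{ on }B_k(Z\setminus\{z\}).\tag{5}$$

For example, $\psi_z(\delta)=\rho-\|\delta-z\|^2$ works for small $\rho>0$.

Let $n=\lfloor(m-1)/2\rfloor\ge m/4$, and select distinct $z_0,\dots,z_{2n}\in Z$. Consider the linear program with

$$X=[0,1]^{2n},\qquad J(x)=-\sum_jx_j,\qquad g_j(x,\delta)=x_j\psi_{z_j}(\delta),\quad j=1,\dots,2n.$$

We use a distribution with rare atoms, as in [12]. Split $\{1,\dots,2n\}$ into $n$ pairs, and form $\Theta$ by choosing one index from each pair, independently and uniformly. Let $\mathbb P$ put mass $4\epsilon/n$ on each $z_j$ with $j\in\Theta$, and the remaining mass on $z_0$.

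By (5), the indicator vector of the complement of $\Theta$ is feasible for $\mathcal R(B_k(\Delta))$, with cost $-n$. If the method succeeds, the set $R=\{j:\hat x_j>0\}$ therefore satisfies

$$|R|\ge n,\qquad|R\cap\Theta|\le n/4.\tag{6}$$

Condition on the samples and on the random choices of the method. Let $s$ be the number of pairs in which a point has been observed. Let $\Theta'$ be obtained from $\Theta$ by reversing the choice in every other pair. The sets $\Theta$ and $\Theta'$ have the same conditional law, and
$$|R\cap\Theta|+|R\cap\Theta'|\ge|R|-s.$$
If $s<n/2$, then (6) cannot hold for both. It follows that $\Pr(s<n/2)\le2\beta$.

Since $\mathbb Es\le4\epsilon N$, Markov's inequality gives $1-8\epsilon N/n\le1/2$, and so $m\le64\epsilon N$. In addition,

$$2\beta\ge\Pr(s=0)=(1-4\epsilon)^N\ge5^{-5\epsilon N}.$$

As $2\beta\le\sqrt\beta$, this gives $\ln(1/\beta)\le17\epsilon N$. Adding the two estimates yields

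$$N\ge\frac{m+\ln(1/\beta)}{81\,\epsilon}.\tag{7}$$

For the affine case, start from a free set $Z$ in dimension $\lfloor d/2\rfloor$, where there are $D\le d$ directions. For each direction $a$, let
$$\tilde z_a=(D+1)^{|\{z'\in Z:\ a^Tz'>a^Tz\}|}.$$
This defines points $\tilde z\in\mathbb R^D$. For any set $T$ of at most $k$ points other than $z$, some direction $a$ satisfies $a^Tz>a^Tz'$ for all $z'\in T$. Every $\delta$ in the box of the images of $T$ is then positive and has $\delta_a\ge(D+1)\tilde z_a$. Hence the affine functions $\psi_{\tilde z}(\delta)=D+1-\sum_a\delta_a/\tilde z_a$ satisfy (5), and (7) applies. □

### C. Explicit Sample Complexity Bounds

Since $M(d,1)=\infty$, no method has order 1. For $k\ge2$, the constant $M(d,k)$ is a two-sided version of a classical quantity in order dimension theory [13]–[15]. The following estimates adapt known arguments, which are credited in Section V-A.

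*Proposition 1:* Let $k\ge2$ and $M=M(d,k)$.

1. $M\le2d+j$ for every integer $j\ge0$ with $j+\lfloor2d/(j+1)\rfloor\le k$. In particular, $2d\le M\le2d+\sqrt{2d}$ if $k\ge\sqrt{8d}$.
2. $M\le4^d$ if $k\ge\log_2(4d)$, and $\ln M\le2\lceil64d/k^2\rceil\ln k$ if $k\ge2\log_2(4d)$.
3. $M\ge q^t$ for every prime $q$ and integer $t\ge2$ with $q\lceil q/2\rceil\le d$ and $k(t-1)<q$. The free set lies in $\{-1,0,1\}^d$ and satisfies (5) with affine functions.
4. $M\ge\lfloor\exp(d/(e(k+1)^2))\rfloor$ and $\log_2M\ge\lfloor\frac12\exp(d/(k2^k))\rfloor$.
5. $M\le M(d,2)=2^{2^{d-1}}$.

*Proof:* Let $Z$ be free. For $z\in Z$ and $T\subseteq Z\setminus\{z\}$, let $U(z,T)$ be the set of directions $a$ with $a^Tz>a^Tz'$ for all $z'\in T$. Then $z\in\mathrm{box}(T)$ exactly when $U(z,T)$ is empty.

For any set $W$ of $j+1$ points, the sets $U(z,W\setminus\{z\})$, $z\in W$, are disjoint. Hence all but at most $j$ points of $Z$ admit a set $T$ with

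$$|T|\le j,\qquad|U(z,T)|\le2d/(j+1).\tag{8}$$

1) At most $2d$ points are the unique maximizer of some direction. For any other point satisfying (8), we can empty $U(z,T)$ by adding one point to $T$ per remaining direction. This uses at most $k$ points in total, which is a contradiction. For the special case, take $j=\lfloor\sqrt{2d}\rfloor$.

2) Say that $z$ *wins* a nonempty set $I$ of directions if, for every other $z'\in Z$, we have $a^Tz>a^Tz'$ for more than half of the $a\in I$. Each $I$ has at most one winner. If $z$ does not win $I\subseteq U(z,T)$, then adding a suitable point to $T$ removes at least half of $I$.

A point that wins no set thus lies in the box of at most $\log_2(4d)$ others. This proves the first bound.

For the second, let $j=\lfloor k/4\rfloor$ and $h=\lceil64d/k^2\rceil$. Here $k\ge6$, so $h\le2d$. Suppose that $z$ satisfies (8) and wins no set of size at most $h$. While more than $h$ directions remain, one added point removes at least $h/2$ of them. This happens at most $4d/((j+1)h)\le k/4$ times. At most $\log_2(2h)\le k/2$ halvings then remove the rest, a contradiction. Therefore

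$$M\le j+\sum_{s=1}^h\binom{2d}s\le\frac k4+\Big(\frac{ek^2}{32}\Big)^h\le k^{2h}.$$

3) Reserve a block of $\lceil q/2\rceil$ coordinates for each $s\in\mathbb F_q$. In that block, choose distinct directions $a_{s,v}$, $v\in\mathbb F_q$. For each polynomial $f$ of degree less than $t$, set $z_f=\sum_sa_{s,f(s)}$. Distinct polynomials agree in at most $t-1$ places. Thus $z_f^T\delta\le k(t-1)$ on the box of any $k$ other points, whereas $z_f^Tz_f=q$.

4) Draw $m$ binary vectors whose entries are independently equal to 1 with probability $1/(k+1)$. A coordinate equals 1 in a given vector and 0 in up to $k$ given others with probability at least $1/(e(k+1))$. The vectors therefore fail to be free with probability less than $m^{k+1}e^{-d/(e(k+1))}$. This proves the first bound.

For the second, let $m=\lfloor\frac12\exp(d/(k2^k))\rfloor$, which we may assume positive. Since $(2m)^k(1-2^{-k})^d<1$, a random choice gives a matrix $\sigma\in\{\pm1\}^{d\times m}$ whose rows show every sign pattern on every set of at most $k$ columns. Define

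$$z(v)_i=\sum_{l=1}^m3^{-l}\sigma_{il}v_l,\qquad v\in\{\pm1\}^m.\tag{9}$$

If $v'$ first differs from $v$ at position $l$, then $z(v)_i-z(v')_i$ has the sign of $\sigma_{il}v_l$. Given $k$ other vectors, some row makes all these signs positive. The $2^m$ points are therefore free.

5) Given $2^{2^{d-1}}+1$ points, sort them by the first coordinate. Every sequence of length $n^2+1$ has a monotone subsequence of length $n+1$. Applying this to each remaining coordinate leaves three points, the middle one of which lies in the box of the other two.

Conversely, use (9) with the $2^{d-1}$ sign columns whose first entry is $+1$. A point between two others would require two distinct columns that agree up to sign, and there are none. □

For $k\ge\sqrt{8d}$, condition (3) thus holds if $2d-1$ is replaced by $2d+\sqrt{2d}+1$ in (1). Lowering $k$ by a further constant factor changes the exponent of $d$.

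*Corollary 1:* Fix $\eta\in(0,1)$ and an integer $t\ge3$, and let $\epsilon\le1/5$ and $\beta\le1/4$. If $k\le(1-\eta)\sqrt{2d}/(t-1)$, then as $d\to\infty$,

$$N_k\ge(1-o(1))\frac{(2d)^{t/2}}{81\,\epsilon}.$$

This holds even for linear programs of size polynomial in $d$ that are affine in $\delta\in\{-1,0,1\}^d$. The case $t=3$ covers all $k\le0.7\sqrt d$.

*Proof:* The largest prime with $q\lceil q/2\rceil\le d$ satisfies $q\sim\sqrt{2d}$. Apply (7) to the set in Proposition 1, part 3. □

### D. Tractability and a Sharp Threshold

Maximizing a linear function over $B_k(S)$ includes the maximum coverage problem. For computation we therefore relax the choice of $k$ samples. For real $k\ge1$, let $\bar B_k(S)$ be the set of all $\delta$ for which there exist weights $\lambda_z$ and $\mu_{iz}$ with

$$\delta_i=\sum_{z\in S}\mu_{iz}z_i,\qquad\sum_{z\in S}\mu_{iz}=1,\qquad0\le\mu_{iz}\le\lambda_z,\qquad\sum_{z\in S}\lambda_z\le k\tag{10}$$

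for all $i$ and $z$. The polytope $\bar B_1(S)$ is the convex hull of $S$, and $B_k(S)\subseteq\bar B_k(S)\subseteq B^*$ for integer $k$. By linear programming duality, $w(x)^T\delta\le b(x)$ holds on $\bar B_k(S)$ exactly when some $\alpha\in\mathbb R^d$ satisfies

$$\sum_i\alpha_i+k\sum_i\max\{w_i(x)z_i-\alpha_i,0\}\le b(x)\qquad\text{for all }z\in S.$$

If $w$ and $b$ are affine, this takes $O(dN)$ additional variables and linear inequalities. We do not claim that the relaxed method has order $k$. Section V-B gives a cost guarantee for it.

*Theorem 3:* Let $\bar V=1-\mathbb P(\bar B_k(S))$.

1. If $k>2\sqrt d$, Theorem 1 applies to $\bar B_k$ with
$$M=2d+\Big\lfloor\frac{2d(k-2)}{k^2-4d}\Big\rfloor.$$
2. The bound
$$\sup_{\mathbb P}\mathbb E\bar V\ge\frac{m(1-e^{-N/m})}{N+1}$$
holds with $m=2d$ for every $k$. It holds with $m=2d+q^2$ if $q$ is a prime with $q^2\le d$ and $k<2q$.

Consequently, for fixed $\eta\in(0,1)$, as $d\to\infty$ and $N/d\to\infty$, the worst-case value of $\mathbb E\bar V$ is $(2+o(1))d/N$ if $k\ge(2+\eta)\sqrt d$. It is at least $(3-o(1))d/N$ if $k\le(2-\eta)\sqrt d$.

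*Proof:* 1) Let $Z$ be free for $\bar B_k$. Set aside one maximizer of each direction, and let $Z_0$ consist of the remaining $n$ points. Say that $z'$ *covers* the direction $a$ for $z$ if $a^Tz'\ge a^Tz$.

Fix $z\in Z_0$. Suppose that weights $\lambda\ge0$ on $Z\setminus\{z\}$, of total at most $k$, cover every direction with weight at least 1. For each $i$, there are then probability vectors bounded by $\lambda$ that are supported on $\{z'_i\ge z_i\}$ and on $\{z'_i\le z_i\}$. A mixture of the two has mean $z_i$. This gives (10) and contradicts freeness.

By duality, there are thus weights $y_{za}\ge0$ with $\sum_ay_{za}=k$, such that the directions covered by any one other point have total weight at most 1. Every direction is covered by a point that was set aside, so $y_{za}\le1$.

For distinct $z,z'\in Z_0$ and any direction, at least one of the two points covers it for the other. Hence
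$$y_z^Ty_{z'}\le\sum_a\min\{y_{za},y_{z'a}\}\le2.$$
The Cauchy–Schwarz inequality now gives

$$\frac{n^2k^2}{2d}\le\Big\|\sum_{z\in Z_0}y_z\Big\|^2\le nk+2n(n-1).$$

It follows that $n\le2d(k-2)/(k^2-4d)$.

2) We construct $m$ chains of points. Each chain $c$ owns some directions $a$, with integer priorities $p(c,a)$. Label $q^2$ of the coordinates by $(s,v)\in\mathbb F_q^2$.

- For each of the $2d$ directions, one chain owns only that direction, with priority $q^2+1$.
- Number the affine functions $f:\mathbb F_q\to\mathbb F_q$ by $\nu(f)\in\{1,\dots,q^2\}$. For every $s$, the chain of $f$ owns $e_{s,f(s)}$ with priority $\nu(f)$, and $-e_{s,f(s)+1}$ with priority $q^2+1-\nu(f)$.

A chain of the first kind is never outranked. A chain of the second kind owns $2q$ directions, and any other chain outranks it in at most one of them. Indeed, two affine functions agree for at most one $s$, and there their two priorities are ordered oppositely.

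Choose $\rho\in(0,1)$ with $k<2q(1-\rho)$, and an integer $K\ge1$. Let $\mathbb P$ be uniform on the points

$$z_{c,l}=\sum_{a\text{ owned by }c}\big(1-\rho^{Kp(c,a)+l}\big)a,\qquad l=1,\dots,K.$$

Suppose that $z=z_{c,l}$ has a higher level $l$ than every sample from its chain, and that $c$ owns $a$. All gaps $1-a^Tz'$ of samples $z'$ are positive. Such a gap is at least $(1-a^Tz)/\rho$, unless the chain of $z'$ outranks $c$ in $a$.

In any representation (10) of $z$, the outranking samples must therefore have total $\lambda$-weight at least $1-\rho$. This is impossible for a chain of the first kind. For the second kind it forces $k\ge2q(1-\rho)$. Hence $z\notin\bar B_k(S)$.

Among $N+1$ samples, consider the probability that the last is strictly the highest in its chain. As $K\to\infty$, it tends to the expected number of occupied chains divided by $N+1$. That expected number is at least $m(1-e^{-N/m})$. Using only the chains of the first kind, with any positive priority and any $\rho\in(0,1)$, gives the bound with $m=2d$ for all $k$.

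The final assertion follows from (2) with $r=1$ and the choice of a prime $q\sim\sqrt d$ with $q^2\le d$. □

## IV. Independent Uncertainty

The distributions used in the lower bounds above have strongly dependent elements. We next show that independence lowers the threshold only by a factor of order $\sqrt{\ln d}$ at the sample size (1). The result covers the Gaussian distribution in the numerical example of [1].

*Assumption 2:* The elements of $\delta$ are independent and have continuous distribution functions.

*Theorem 4:* Under Assumption 2, let $d\to\infty$ with $d\le N\le e^{\sqrt d}$. Fix $\eta\in(0,1)$, and set

$$k^*=\pi\sqrt{\frac d{3\ln(N/\sqrt d)}}.$$

1. If $k\le(1-\eta)k^*$, then $\mathbb E\,\mathbb P(B_k(S))\to0$.
2. If $k\ge(1+\eta)k^*$, then $\mathbb E\,\mathbb P(B^*\setminus B_k(S))\to0$.

*Proof:* Membership in a box depends only on the order in each coordinate, so we may take $\mathbb P$ uniform on $[0,1]^d$. Let $y$ be a fresh sample. The numbers $u_i=\min\{y_i,1-y_i\}$ are independent and uniform on $[0,1/2]$.

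Say that a sample *hits* $i$ if its $i$th element lies in the shorter of the two intervals into which $y_i$ cuts $[0,1]$. Given $y$, hits are independent and have probabilities $u_i$. Almost surely, $y\in\mathrm{box}(T)$ exactly when each $i$ is hit by one member of $T$ and missed by another. Call a tuple a *cover* if it hits every $i$. We write $O_p$ and $o_p$ for orders in probability.

For fixed $\alpha>0$, put $\ell=\lfloor\alpha k^*\rfloor$, $n=\lfloor N/\ell\rfloor$ and $\Lambda=\ln n$. Then $\ell$ is at least of order $d^{1/4}$, and

$$\Lambda\sim\ln(N/\sqrt d)\to\infty,\qquad\frac{\pi^2d}{3\ell^2}\sim\frac\Lambda{\alpha^2}.\tag{11}$$

Let $p_{i,j}=1-(1-u_i)^j$. Given $y$, a tuple of $\ell$ samples is a cover with probability $e^{-H}$, where $H=-\sum_i\ln p_{i,\ell}$.

The function $h(s)=-\ln(1-e^{-s})$ is square integrable on $(0,\infty)$ and has integral $\pi^2/6$. The substitution $s=\ell u_i$ and dominated convergence give $\mathbb EH\sim\pi^2d/(3\ell)$ and $\mathrm{Var}\,H=O(d/\ell)$. Therefore

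$$H/\ell=(\alpha^{-2}+o_p(1))\Lambda.\tag{12}$$

1) Take $\alpha=1-\eta$. Given $y$, the probability that $y\in B_\ell(S)$ is at most $(eN/\ell)^\ell e^{-H}$. By (12), this tends to zero in probability.

2) Take $\alpha=1+\eta/2$. We plant an artificial cover among the samples, find a second cover that uses few planted points, and replace those points by true samples.

*Planting.* Condition on $y$. Divide $\ell n$ of the samples into $\ell$ groups of size $n$. A *transversal* selects one position from each group. Draw $\xi=(\xi_1,\dots,\xi_\ell)$ from the law of $\ell$ independent samples conditioned to be a cover. Overwrite a uniformly chosen transversal with $\xi$.

Let $Y$ be the number of covering transversals in the modified array, divided by $n^\ell e^{-H}$. As a function of the array, $Y$ is the density of the modified law with respect to the original one. Thus

$$\Pr(Y\le\zeta\mid y)\le\zeta\qquad\text{for all }\zeta>0.\tag{13}$$

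For $I\subseteq\{1,\dots,\ell\}$ with $|I|=j$, let $Y_I$ be the contribution to $Y$ of the transversals that use the planted position exactly in the groups $I$. Then

$$\mathbb E[Y_I\mid y,\xi]\le n^{-j}f_I,\qquad f_I=e^H\prod_{i\text{ not hit by }\xi_I}p_{i,\ell-j}.\tag{14}$$

Here $f_I$ is the density of the law of $\xi_I$ with respect to $j$ independent samples, evaluated at $\xi_I$.

*A fractional moment.* The quantity $\mathbb E[\ln f_I\mid y]$ is a relative entropy, equal to $0$ for $j=0$ and to $H$ for $j=\ell$. By the chain rule, its increments in $j$ are conditional relative entropies with respect to $\mathbb P$. They are nondecreasing, because $\xi$ is exchangeable and further conditioning cannot decrease them. Hence $\mathbb E[\ln f_I\mid y]\le jH/\ell$.

Given $y$, we have $\ln f_I=\sum_iL_i$ with independent terms. Writing $r_i=p_{i,\ell-j}/p_{i,\ell}$,

$$L_i=\begin{cases}-\ln p_{i,\ell}&\text{with probability }p_{i,j}/p_{i,\ell},\\ \ln r_i&\text{with probability }(1-u_i)^jr_i.\end{cases}$$

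With $s=\ell u_i$, we have $p_{i,j}\le js/\ell$ and $p_{i,\ell}\ge1-e^{-s}$. Also
$$r_i\ln^2r_i\le1-r_i=(1-u_i)^{\ell-j}p_{i,j}/p_{i,\ell}.$$
These estimates give

$$\mathbb E\big[L_i^2\max\{1,e^{L_i/2}\}\mid y\big]\le\frac j\ell\,\varphi(\ell u_i),\qquad\varphi(s)=\frac{s\,h(s)^2}{(1-e^{-s})^{3/2}}+\frac s{e^s-1}.$$

Since $\varphi$ is integrable, $W=\sum_i\varphi(\ell u_i)$ has mean $O(d/\ell)$. By (11), $W/\ell=O_p(\Lambda)$.

Let $\theta=\Lambda^{-1/2}$, which is at most $1/2$ for large $d$. Jensen's inequality, (14), and the bound $e^v\le1+v+v^2\max\{1,e^v\}$ yield

$$\mathbb E[Y_I^\theta\mid y]\le\exp\Big(j\big(-\theta\Lambda+\theta H/\ell+\theta^2W/\ell\big)\Big).$$

By (12), there is a constant $c>0$ such that, with probability tending to one over $y$, the right-hand side is at most $e^{-cj\sqrt\Lambda}$ for all $I$.

Put $j_0=\ell/\Lambda^{12}$ and $Y'=\sum_{|I|>j_0}Y_I$. For such $y$, subadditivity of $v\mapsto v^\theta$ and $\binom\ell j\le(e\ell/j)^j$ give

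$$\mathbb E[(Y')^\theta\mid y]\le\sum_{j\ge1}\big(e\Lambda^{12}e^{-c\sqrt\Lambda}\big)^j\to0.$$

Take $\zeta=e^{-\sqrt\Lambda}$, so that $\zeta^\theta=1/e$. By Markov's inequality and (13), $Y'\le\zeta<Y$ with probability tending to one. On this event, some covering transversal uses planted points only in a set $I$ of at most $j_0$ groups.

*Repair.* Delete the planted points from that transversal. At most $\ell$ true samples remain, and every coordinate they fail to hit is hit by $\xi_I$.

Let $u_0=\Lambda^2/\ell$, and let $C_l$ count the coordinates with $u_i\le u_0$ that are hit by $\xi_l$. Given $y$, this is a sum of independent Bernoulli variables with mean

$$\sum_{u_i\le u_0}\frac{u_i}{p_{i,\ell}}\le\Big(u_0+\frac1\ell\Big)|\{i:u_i\le u_0\}|=O_p(du_0^2)=O_p(\Lambda^5).$$

Hence $\sum_{l=1}^\ell C_l^2=O_p(\ell\Lambda^{10})$, and

$$\sum_{l\in I}C_l\le\Big(j_0\sum_{l=1}^\ell C_l^2\Big)^{1/2}=o_p(\ell).$$

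Next add the first $m=\lceil\ell/\Lambda+2\log_2d\rceil=o(\ell)$ original samples. The expected number of coordinates with $u_i>u_0$ that none of them hits is at most
$$\frac{2d}m e^{-mu_0}=O(\ell\Lambda^2e^{-\Lambda})=o(\ell).$$
With probability at least $1-d2^{-m}\ge1-1/d$, every coordinate is also missed by one of them.

Only $o_p(\ell)$ coordinates now remain to be hit. If $y\in B^*$, each is hit by some original sample, which we add. The resulting $\ell+o_p(\ell)$ samples span a box containing $y$. With probability tending to one, their number is at most $(1+\eta)k^*$. □

For fixed $\epsilon$ and $\beta$, and the smallest $N$ satisfying (1), we have $k^*\sim\pi\sqrt{2d/(3\ln d)}$. Below this threshold, with probability tending to one, no subset of $B_k(S)$ has mass $1-\epsilon$. This remains so even if the subset is chosen with knowledge of $\mathbb P$.

## V. Discussion and Example

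### A. Comparison With Other Methods

The bounds of [4], [5] depend on $n_x$, while Method 2 of [1] and the results of [6], [7] rely on the number or structure of the constraints. There is no conflict with Theorem 2, whose instances have $n_x=n_m$ of order $M(d,k)$. Subsets of free sets are free, so if $n_x,n_m\ge4$ are capped, (7) gives a lower bound of order $\min\{n_x,n_m,M(d,k)\}/\epsilon$.

Calibration methods [8], [9] certify feasibility with a sample size independent of $d$. By Theorem 2, at such sample sizes they cannot have order $k$ for any $k$ once $d$ is large. Non-convex scenario theory [16] requires a small subsample that reproduces the solution, which $B_k(S)$ need not have. The order of (3), with a larger constant, can also be deduced by combining monotonicity with the leave-one-out theorem of [17]. The moment bound (2) is what retains the constant of (1).

We claim no new technique in Proposition 1. The averaging in part 1 is due to Dushnik [13], and bounds of the type in part 2 were obtained for linear orders by Kierstead [15]. Part 3 is a signed Kautz–Singleton code [18]. Part 4 uses the standard random cover-free family and the lexicographic construction of Hajnal and Spencer [14]. Part 5 is de Bruijn's theorem [19].

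The inner product estimate in Theorem 3 follows Johnson's bound for codes [20]. The planting step in Theorem 4 follows the proof of the spread lemma in [21]. Random covering problems with equal hit probabilities are studied in [22]. In Theorem 4 the probabilities vary with the coordinate, and this variation produces the constant $\pi$. To our knowledge, the characterization (4) and the thresholds in Theorems 3 and 4 are new.

### B. Example

Consider the packing problem of maximizing $c^Tx$ over $x\in[0,1]^{n_x}$, with uncertain constraints $\delta^TA_jx\le1$. Assume that $c$, $A_j$ and $\delta$ are nonnegative. By (10), every $\delta\in\bar B_k(S)$ satisfies $\delta\le\sum_z\lambda_zz$ elementwise. Dividing the scenario solution by $k$ therefore makes it feasible over $\bar B_k(S)$, and hence over $B_k(S)$. Both designs retain at least a fraction $1/k$ of the scenario value.

The bounding box can lose a factor $d$. Maximize $x\in[0,1]$ subject to $x\sum_i\delta_i\le1$, with $\delta$ uniform on $e_1,\dots,e_d$. Once all these vectors have been observed, the box gives $x=1/d$, although $x=1$ is feasible almost surely. This also shows that the converse in [1, Proposition 2, part 2] does not carry over unchanged to Method 1, even for linear constraints.

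The table evaluates the bounds for $d=100$, $\epsilon=0.05$ and $\beta=10^{-6}$.

| Uncertainty set | Bound used | Sufficient $N$ | Fraction of the scenario value |
|---|---|---|---|
| $B^*$ | (1) | 6734 | can be $1/100$ |
| $B_{27}(S)$ or $\bar B_{27}(S)$ | (3), Proposition 1 with $j=11$ | 7145 | at least $1/27$ |
| $\bar B_{22}(S)$ | (3), Theorem 3 | 8284 | at least $1/22$ |

By Theorem 2 and Proposition 1 with $q=13$ and $t=5$, any method of order 3 needs more than 90,000 samples at these parameters.

## VI. Conclusion

The bounding box combines up to $d$ samples at a time, but $\sqrt{8d}$ suffice for its guarantee at essentially the same sample size. No algorithm can reach order $0.7\sqrt d$ with a worst-case sample size linear in $d$. For the polyhedral relaxation, the threshold for retaining the leading constant is $2\sqrt d$. For independent continuous parameters and the sample size of [1], the threshold for the union of boxes is $\pi\sqrt{2d/(3\ln d)}$.

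Two gaps remain. For the union of boxes under arbitrary distributions, the threshold for retaining the leading constant is located only between $2\sqrt d$ and $\sqrt{8d}$. For $2\log_2(4d)\le k\le\sqrt d$, our bounds on $\ln M(d,k)$ can differ by a factor of order $\ln k$, as do the classical bounds for cover-free families.
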